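# Prediction Error of Convex Regression on Smooth, Positively Curved Domains: Inconsistency from Dimension Three and the Exact Tikhonov Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares (LS) estimator of a convex function can be computed by adding a Tikhonov term $\gamma\|\boldsymbol\xi\|^2$ on the subgradients and letting $\gamma$ tend to zero. We determine what this limit does to prediction. We assume Gaussian noise, a Lipschitz convex regression function, and $N$ independent locations with a density bounded above and below on a smooth, positively curved convex body in $\mathbb R^n$, $n\ge2$. The integrated squared error of the LS estimator with least-norm subgradients then has exact order $N^{(n-3)/(n+1)}$ in probability, and no other convex LS fit has smaller order. Hence LS is inconsistent for $n=3$, and its error diverges for $n\ge4$. The cause is extrapolation beyond the convex hull of the locations. For $n\ge3$ and polynomially small $\gamma$, the regularized estimator is consistent if and only if $\gamma N^{8/(n+1)}\to\infty$. For $n\le4$, a suitable $\gamma$ gives the minimax rate up to logarithmic factors.

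## 1 Introduction

In *convex regression* (CR) one observes $N$ pairs $(x_\ell,\bar y_\ell)\in\mathbb R^n\times\mathbb R$ with

$$\bar y_\ell=f_0(x_\ell)+\varepsilon_\ell,\qquad \ell=1,\dots,N,\tag{1}$$

and wants to recover the convex function $f_0$. Cost functions, value functions and performance measures of queues are estimated in this way. The fit is then evaluated at new locations, and its subgradients are read as marginal costs or utilities.

The LS approach goes back to Hildreth [11]; see [12] for several variables. It leads to the case $\gamma=0$ of the quadratic program (QP)

$$\min_{\boldsymbol y,\boldsymbol\xi}\Big\{\|\boldsymbol y-\bar{\boldsymbol y}\|^2+\gamma\|\boldsymbol\xi\|^2:\ y_j\ge y_\ell+\langle\xi_\ell,x_j-x_\ell\rangle,\quad 1\le j,\ell\le N\Big\}.\tag{2}$$

Aybat and Wang [1] use $\gamma>0$ to smooth the dual problem. Their target is the LS solution $(\boldsymbol y^*,\boldsymbol\xi^*)$ with least-norm subgradients. They bound the distance to it in terms of $\|\boldsymbol\xi^*\|\sqrt\gamma$, and give a continuation method in which $\gamma\to0$. The same penalty is used in [4,7,8]. This raises two questions. How large is $\|\boldsymbol\xi^*\|$? How far can $\gamma$ be decreased before the fit stops predicting well?

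The LS estimator converges uniformly on compact subsets of the interior of the domain [17,19]. At an endpoint of an interval [9] or a corner of a cube [15], it is inconsistent and its subgradients are unbounded in probability. Balázs et al. [2] gave a univariate example with infinite *expected* squared error, caused by rare samples with two nearly equal locations. These results do not decide whether the integrated squared error tends to zero for typical samples. Rates for the prediction error have been obtained after imposing a bound on values or slopes [2,10,13,14,22], and a penalty on the largest slope is analyzed in [16]. For the penalty in (2), the absence of a generalization bound was pointed out in [20].

In this paper we answer both questions for smooth, positively curved domains, such as a ball, under Assumption 1 below. Our main results, Theorems 1 and 2, show that in probability

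$$\|\boldsymbol\xi\|^2\asymp\frac{N}{\sqrt\gamma+1/N},\qquad \int(\hat f_\gamma-f_0)^2\asymp\frac{N^{-4/(n+1)}}{\sqrt\gamma+1/N}.$$

Here $\hat f_\gamma$ is the max-affine fit, and $\gamma\ge0$ is smaller than $N^{-4/(n+1)}$ by a power of $\log N$. In particular, $\|\boldsymbol\xi^*\|$ has order $N$, and the LS estimator is not consistent in $L^2$ when $n\ge3$. The lower bound holds for every Lipschitz convex $f_0$ and for every convex extension of the fitted values.

The mechanism is the following. Put $h=N^{-2/(n+1)}$. The convex hull of the locations has about $Nh$ vertices, at distance about $h$ from the boundary. One of them lies only about $1/N$ beyond a facet of the hull of the others. Fitting the noise there requires a slope of order $N$. Convexity carries this slope to the boundary, which gives an error of order $Nh$ on a set of volume $1/N$.

The difficulty is that the fitted values near these exceptional vertices depend on all the data. We control them by combining a leave-one-out argument with an in-sample bound that has no logarithmic loss. The decomposition of the boundary into caps comes from the theory of random polytopes [3], and was used for CR in [10,13]. Our local configuration of $n+1$ points is modeled on Reitzner's variance lower bound [18].

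**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\|g\|_S^2=\sum_{\ell:\,x_\ell\in S}g(x_\ell)^2$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the quantities in Assumption 1 and on fixed exponents. $\Lambda$ denotes a power of $\log N$ that may increase from line to line. We write $X_N\asymp_P a_N$ if both $X_N/a_N$ and $a_N/X_N$ are $O_P(1)$. Consistency means convergence in probability. Throughout, $N$ is large and $\gamma=\gamma_N\in[0,1]$ is deterministic.

## 2 Methodology

**Assumption 1.** Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a convex body. There are $0<r_0\le R_0$ such that each boundary point lies on the boundary of a ball of radius $r_0$ contained in $\Omega$, and of a ball of radius $R_0$ containing $\Omega$. The $x_\ell$ are i.i.d. on $\Omega$, with a density between two positive constants. The $\varepsilon_\ell$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the locations. The function $f_0$ is convex and $L$-Lipschitz on $\Omega$.

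By Blaschke's rolling theorem, the condition on $\Omega$ holds when $\partial\Omega$ is $C^2$ with positive curvature. We set

$$h=N^{-2/(n+1)},\qquad \bar h=h\log N,\qquad t=\sqrt\gamma+1/N .$$

Thus $h^{(n+1)/2}=1/N$ and $h^{-(n-1)/2}=Nh$.

Let $(\boldsymbol y,\boldsymbol\xi)$ solve (2), with $\boldsymbol\xi=\boldsymbol\xi^*$ of least norm if $\gamma=0$. For every $\gamma$, the vector $\xi_\ell$ is the shortest one that is feasible given $\boldsymbol y$. Define

$$a_\ell(x)=y_\ell+\langle\xi_\ell,x-x_\ell\rangle,\qquad \hat f_\gamma=\max_\ell a_\ell,\qquad g=\hat f_\gamma-f_0,\qquad b_\ell=\max_j a_\ell(x_j).$$

Let $d_\ell$ be the distance from $x_\ell$ to the boundary of $P_\ell=\operatorname{conv}\{x_j:j\ne\ell\}$. Primes on these quantities refer to the first $N-1$ observations, with the same $\gamma$.

**Lemma 1.**

(i) *Suppose that appending $(v,\zeta)\in\mathbb R\times\mathbb R^n$ to $(\boldsymbol y',\boldsymbol\xi')$ gives a feasible point of (2). Then $\|\boldsymbol y-(\boldsymbol y',v)\|\le|\bar y_N-v|+\sqrt\gamma\|\zeta\|$.*

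(ii) *If all $y_j\ge-M$, then $\|\xi_\ell\|d_\ell\le b_\ell+M$. If moreover $x_\ell\notin P_\ell$, then $\|\xi_\ell\|d_\ell\le y_\ell+M$.*

(iii) *If all $y_j\ge-M$ and $X_\ell=\gamma\|\xi_\ell\|^2$, then $\sum_\ell(X_\ell-1)_+^2\le4\sum_{X_\ell>1}(\bar y_\ell+M)^4$.*

*Proof.* (i) Adding an observation cannot decrease the optimal value. So the appended point is suboptimal by at most $(\bar y_N-v)^2+\gamma\|\zeta\|^2$. By first-order optimality, its suboptimality is at least $\|\boldsymbol y-(\boldsymbol y',v)\|^2$.

(ii) If $x_\ell\in P_\ell$, then $P_\ell$ contains the ball of radius $d_\ell$ about $x_\ell$, so $b_\ell\ge y_\ell+\|\xi_\ell\|d_\ell$. Otherwise some unit vector $\nu$ has $\langle\nu,x_j-x_\ell\rangle\le-d_\ell$ for all $j\neq \ell$. Then $(y_\ell+M)\nu/d_\ell$ is a feasible subgradient, and $y_\ell\le b_\ell$.

(iii) Fix $\kappa>0$. Let $\tilde f$ be the maximum of $-M$ and the pieces $a_j$ with $X_j\le\kappa$. For each $\ell$ with $X_\ell>\kappa$, replace $(y_\ell,\xi_\ell)$ by the value and a subgradient of $\tilde f$ at $x_\ell$. The result is feasible, and the new value lies in $[-M,y_\ell]$. Comparing objectives gives

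$$\sum_\ell(X_\ell-\kappa)_+\le\sum_{X_\ell>\kappa}(\bar y_\ell+M)^2 .$$

Integrate over $\kappa>1$ and apply the Cauchy–Schwarz inequality. ∎

### 2.1 Boundary Geometry

For a unit vector $\nu$, let $z(\nu)$ maximize $\langle\nu,\cdot\rangle$ on $\Omega$, and let $w_\nu(x)=\langle\nu,z(\nu)-x\rangle$. The distance from $x\in\Omega$ to $\partial\Omega$ is $\delta(x)=\min_\nu w_\nu(x)$.

**Definition 1.** The *cap* of height $\rho$ in direction $\nu$ is $C(\nu,\rho)=\{x\in\Omega:w_\nu(x)\le\rho\}$. For $z\in\partial\Omega$, the *patch* $B(z,\rho)$ is $\{x\in\Omega:\|x-z\|^2+\delta(x)\le\rho\}$.

Patches are balls of radius $\sqrt\rho$ for the metric induced by the embedding $x\mapsto(x,\sqrt{\delta(x)})$. The outer ball gives $w_\nu(x)\ge\|x-z(\nu)\|^2/(2R_0)$. The inner ball gives $\delta(x)\ge w_\nu(x)-\|x-z(\nu)\|^2/(2r_0)$. Hence

$$w_\nu(x)\asymp\|x-z(\nu)\|^2+\delta(x).\tag{3}$$

So caps and patches are comparable. By comparison with the two balls, both have volume $\asymp\rho^{(n+1)/2}$ for $\rho\lesssim1$.

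Let $Z_\rho$ be a maximal $\sqrt\rho$-separated subset of $\partial\Omega$. It has $\asymp\rho^{-(n-1)/2}$ points, and the patches $B(z,C\rho)$, $z\in Z_\rho$, have bounded overlap. Every cap of height $\rho$ lies in one of them, and contains a patch $B(z,c\rho)$ with $z\in Z_{c\rho}$.

For every convex body $P$ and every $\tau>0$,

$$\operatorname{vol}\{x\in B(z,\rho):\operatorname{dist}(x,\partial P)\le\tau\}\lesssim\tau\rho^{(n-1)/2}.\tag{4}$$

This follows from the coarea formula, since a convex surface has area $O(r^{n-1})$ inside a ball of radius $r$. In particular, $\mathbb P(d_\ell\le\tau)\lesssim\tau$.

For a rectangular box $R$, let $R^+$ be its dilation by $5$ about its center.

**Lemma 2.** *For each $\rho=2^jh$, $j\ge1$, the layer $\{\rho/2<\delta\le\rho\}$ can be covered by $O(\rho^{-(n-1)/2})$ boxes of volume $\asymp\rho^{(n+1)/2}$ and diameter $O(\sqrt\rho)$. The dilated boxes of all the layers lie in $\Omega$ and have bounded overlap.*

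*Proof.* The inner ball at $z(\nu_0)$ contains $z(\nu_0)+r_0(\nu-\nu_0)$. Hence $\langle\nu,z(\nu)-z(\nu_0)\rangle\ge r_0\|\nu-\nu_0\|^2/2$. Adding the symmetric inequality gives $\|z(\nu)-z(\nu_0)\|\ge r_0\|\nu-\nu_0\|$.

The layer is covered by the patches $B(z,C\rho)$ with $z=z(\nu_0)\in Z_\rho$. If $x$ lies in the layer and in such a patch, then (3) gives $w_\nu(x)\gtrsim\rho+\|\nu-\nu_0\|^2$ for every $\nu$. Let $v$ have component at most $c\rho$ along $\nu_0$, and at most $c\sqrt\rho$ orthogonal to it. For small $c$ we get $|\langle\nu,v\rangle|\le w_\nu(x)/2$ for every $\nu$. Thus $x+v\in\Omega$ and $\delta(x+v)\asymp\rho$.

Take a grid of boxes whose sides are a small multiple of these lengths, and keep the $O(1)$ boxes that meet this part of the layer. Their dilations lie within distance $O(\sqrt\rho)$ of $z$, in a region where $\delta\asymp\rho$. This gives bounded overlap. ∎

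For a box of level $\rho$ put $m=N\rho^{(n+1)/2}\ge1$. There are $O(Nh\,m^{-(n-1)/(n+1)})$ boxes at this level. Therefore

$$\sum_R m^{\theta}\lesssim Nh\qquad\text{for each fixed }\theta<\tfrac{n-1}{n+1}.\tag{5}$$

Call $R$ *good* if each of the $5^n$ translates of $R$ that tile $R^+$ contains between $cm$ and $Cm$ locations. By Chernoff's bound, this fails with probability $O(e^{-cm})$.

**Lemma 3.** *Let $R$ be good and let $f$ be convex on $R^+$. In coordinates where $R=[-1,1]^n$, both $\sup_R|f|$ and the Lipschitz constant of $f$ on $R$ are $O(\|f\|_{R^+}/\sqrt m)$.*

*Proof.* Each tile contains a location where $|f|\le\beta:=C\|f\|_{R^+}/\sqrt m$. The convex hull of these locations in the corner tiles contains $[-3,3]^n$, so $f\le\beta$ on that cube. Let $x_*$ be the location in the central tile. If $x\in[-3,3]^n$, then also $(3x_*-x)/2\in[-3,3]^n$, and convexity gives $f(x)\ge-5\beta$. A convex function bounded by $5\beta$ on $[-3,3]^n$ is $O(\beta)$-Lipschitz on $R$. ∎

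Let $\mathcal E$ be the event that the following hold.

- (a) Every cap of height $\rho\in[\bar h,\operatorname{diam}\Omega]$ contains at least $cN\rho^{(n+1)/2}$ locations. Every patch $B(z,\rho)$ with $\rho\ge\bar h$ contains at most $CN\rho^{(n+1)/2}$.
- (b) Every box of level $\rho\ge\bar h$ is good. If it is cut into $k^n$ congruent boxes, where $k=\lfloor(m/\log^{3/2}N)^{1/n}\rfloor$, then each of them contains at least $cm/k^n$ locations.
- (c) $\|\boldsymbol\varepsilon\|^2\le2\sigma^2N$ and $\max_\ell|\varepsilon_\ell|\le\log N$.

Using the nets $Z_\rho$, conditions (a) and (b) reduce to polynomially many binomial counts with means $\gtrsim\log^{3/2}N$. So $\mathbb P(\mathcal E^c)$ decays faster than any power of $N$.

Since zero is feasible in (2), on $\mathcal E$ we have $\|\boldsymbol y\|\le2\|\bar{\boldsymbol y}\|\lesssim\sqrt N$. Apply Lemma 3 to a box of level $\rho\asymp1$, and take a supporting plane at its center. This gives a constant $M\ge1$ such that

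$$|f_0|\le M,\qquad \hat f_\gamma\ge-M\ \text{ on }\Omega\quad\text{whenever }\mathcal E\text{ holds}.\tag{6}$$

All these statements apply to the first $N-1$ observations as well, with an event $\mathcal E'$.

### 2.2 Error Bound at the Observed Locations

We use two classical facts. First, the convex functions on a cube that are bounded by $\beta$ and $\beta$-Lipschitz have metric entropy $O((\beta/u)^{n/2})$ at radius $u$ in the uniform norm [6]. Second, suppose $T\subset\mathbb R^m$ lies in the ball of radius $r$ and has metric entropy $\mathcal H(u)$. Then Dudley's bound [21, Ch. 5] gives

$$\mathbb E\sup_{v\in T}\langle\boldsymbol\varepsilon,v\rangle\lesssim u_0\sqrt m+\int_{u_0}^r\sqrt{\mathcal H(u)}\,du,\qquad 0\le u_0\le r.\tag{7}$$

**Lemma 4.** *Under Assumption 1, $\mathbb E\big[\|g\|_\Omega^2+\gamma\|\boldsymbol\xi\|^2\big]\lesssim N(h+\gamma)$.*

*Proof.* The values and subgradients of $f_0$ are feasible, so

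$$\|g\|_\Omega^2+\gamma\|\boldsymbol\xi\|^2\le2\sum_\ell\varepsilon_\ell g(x_\ell)+\gamma L^2N.\tag{8}$$

Assign each location with $\delta(x_\ell)>h$ to one box that contains it. Let $I_R$ be the set of indices assigned to $R$. By (4) and (5), the expected number of locations that are unassigned, or assigned to a box that is not good, is $O(Nh)$. For these we use $2\varepsilon g\le4\varepsilon^2+g^2/4$.

Condition on the locations and fix a good box. Put

$$r^2=\begin{cases}1+(\rho m)^{n/(n+4)},&n\le3,\\ m^{1-2/n}\log(3m),&n\ge4.\end{cases}$$

Let $S$ be the supremum of $\sum_{\ell\in I_R}\varepsilon_\ell(f-f_0)(x_\ell)$ over convex $f$ with $\|f-f_0\|_{R^+}\le r$.

On $R^+$, the function $f_0$ is within $O(\sqrt\rho)$ of a constant. Subtract this constant from $f$ and apply Lemma 3. It shows that the vectors $((f-f_0)(x_\ell))_{\ell\in I_R}$ have metric entropy $O((A/u)^{n/2})$, where $A=r+\sqrt{\rho m}$.

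For $n\le3$, (7) with $u_0=0$ gives $\mathbb ES\lesssim A^{n/4}r^{1-n/4}\lesssim r^2$. For $n\ge4$ we have $A\lesssim\sqrt m$, and the choice $u_0=m^{1/2-2/n}$ again gives $\mathbb ES\lesssim r^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}S\le\sigma^2r^2$.

The set of functions $f-f_0$ is convex and contains zero. Hence, for every $\eta>0$,

$$\sum_{\ell\in I_R}\varepsilon_\ell g(x_\ell)\le S\max\Big\{1,\frac{\|g\|_{R^+}}r\Big\}\le\eta\|g\|_{R^+}^2+S+\frac{S^2}{4\eta r^2}.$$

For a small constant $\eta$, bounded overlap lets us absorb the first terms into the left side of (8). The remaining terms have total expectation $O(\sum_Rr^2)$. For $n\ge3$ this is $O(Nh)$ by (5), because $3/7<1/2$ and $1-2/n<(n-1)/(n+1)$. For $n=2$ it is at most a constant times

$$\sum_\rho\rho^{-1/2}\big(1+N^{1/3}\rho^{5/6}\big)\lesssim N^{1/3}=Nh.\qquad∎$$

### 2.3 Lower Bound for Every Convex Extension

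An *extension* of the fitted values is a convex function $f:\Omega\to\mathbb R\cup\{+\infty\}$ with $f(x_\ell)=y_\ell$ for all $\ell$. For $\gamma=0$, the extensions are exactly the convex functions that minimize the sum of squared residuals.

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma=o(h^2)$. For every $\alpha>0$ there is $c_\alpha>0$ such that, for all large $N$, the following hold with probability at least $1-\alpha$:*

(i) $\|\boldsymbol\xi\|^2\ge c_\alpha N/t$;

(ii) *there is a subset of $\Omega$ of volume at least $c_\alpha t$ on which every extension satisfies $f-f_0\ge c_\alpha h/t$.*

*Proof.* We will choose a constant $H\ge2M$, and then a constant $K$. Implied constants in this proof depend on neither. Put $\theta=Kt/h$, which tends to zero.

*Step 1: the local configuration.* By (3), there are $\asymp Nh$ disjoint caps of height $3h$. In each one, use coordinates $(v,w)\in\nu^\perp\times\mathbb R$ defined by

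$$x=z(\nu)+c\sqrt h\,v-hw\nu .$$

The Jacobian is $\asymp1/N$, and the cap is $\{w\le3\}$. For small $c$, the two balls in Assumption 1 give

$$\{\|v\|\le2,\ \tfrac12\le w\le3\}\subset\Omega\subset\{\|v\|^2\le Cw\}.$$

Let $v_1,\dots,v_n$ be unit vectors that form a regular simplex centered at zero in $\nu^\perp$. Fix a small constant $\eta>0$. Call the cap *prepared* for a set of locations if it contains exactly $n$ of them, one within coordinate distance $\eta$ of each $(v_j,2)$. These locations are its *anchors*. Let $F$ be their convex hull.

Let $\phi$ be the affine function that vanishes on $F$ and has $\partial\phi/\partial w=-1$. Then $\phi=2-w+O(\eta)(1+\|v\|)$, and its Euclidean gradient has norm $O(1/h)$. Define

$$A=\{\|v\|\le\eta,\ \theta\le\phi\le2\theta\},\qquad Q=\{\|v\|\le1,\ \tfrac12\le w\le1\}.$$

Their volumes are $\asymp\theta/N$ and $\asymp1/N$. For small $\eta$, the simplex $F$ contains $\{\phi=0,\ \|v\|\le2\eta\}$, we have $\phi\ge1/2$ on $Q$, and $\phi\le-c(1+\|v\|)$ on the part of $\Omega$ outside the cap. We need three facts.

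- (F1) Every $x\in A$ is within Euclidean distance $2\theta h$ of $F$. To see this, move from $x$ in the direction $-\nu$.
- (F2) Let $x\in A$, and let $\tilde x$ lie in $Q$ or in $\Omega$ outside the cap. Then the line through $x$ and $\tilde x$ meets $F$. Indeed, it meets $\{\phi=0\}$ at $x+\kappa(\tilde x-x)$, where $\kappa=\phi(x)/(\phi(x)-\phi(\tilde x))$. Since $|\kappa|\lesssim\theta/(1+\|\tilde v\|)$, that point has $\|v\|\le\eta+O(\theta)$.
- (F3) Each anchor is at Euclidean distance $\gtrsim h$ from the convex hull of the other locations in the set. Indeed, take a small constant $\kappa_0$ with $\eta\ll\kappa_0$, and consider $\kappa_0\langle v_j,v-v_j\rangle+2-w$. This function is $O(\eta)$ at the $j$th anchor. It is at most $-\kappa_0+O(\eta)$ at the other anchors and outside the cap. Its Euclidean gradient has norm $O(1/h)$.

*Step 2: counting configurations.* Call observation $\ell$ a *spike* if some cap is prepared for the other $N-1$ locations, $x_\ell$ lies in the corresponding set $A$, and $\varepsilon_\ell\in[5H,6H]$. Each cap contains at most one spike.

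Let $X$ be the number of spikes and let $p_H=\mathbb P(\varepsilon_1\in[5H,6H])>0$. A cap is prepared with probability $\asymp1$, so

$$\mathbb EX\asymp p_H\theta Nh=p_HKNt\ge p_HK.$$

Let $q_i=O(1/N)$ be the probability mass of cap $i$, and let $(N)_k$ denote the falling factorial. The probability that cap $i$ contains a spike has the form $(N)_{n+1}\pi_i(1-q_i)^{N-n-1}$. For two distinct caps, the joint probability is $(N)_{2n+2}\pi_i\pi_j(1-q_i-q_j)^{N-2n-2}$. This is at most $1+O(1/N)$ times the product of the two probabilities. Chebyshev's inequality gives

$$\mathbb P(X<\mathbb EX/2)\lesssim (p_HK)^{-1}+N^{-1}.$$

Call a spike *blocked* if the fit to the other $N-1$ observations exceeds $H$ at one of its anchors, or is below $-M$ at one of those $N-1$ locations. Condition on these observations and use symmetry. By Lemma 4 and (6), the expected number of blocked spikes is at most

$$Cp_H\theta\Big(H^{-2}\,\mathbb E\|g'\|_\Omega^2+Nh\,\mathbb P(\mathcal E'^c)\Big)\lesssim\big(H^{-2}+o(1)\big)\,\mathbb EX.$$

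Choose $H$ large, and then $K$ large. By Markov's inequality, with probability at least $1-\alpha$ there are at least $\mathbb EX/4$ unblocked spikes.

*Step 3: an unblocked spike creates a jump.* Suppose observation $N$ is an unblocked spike. Then $4H\le\bar y_N\le7H$. We claim that appending $(\bar y_N,\zeta)$ to $(\boldsymbol y',\boldsymbol\xi')$ is feasible, where $\zeta=(8H/\theta)\nabla\phi$.

For $j<N$ we have $\phi(x_j)-\phi(x_N)\le-\theta$. Hence $\bar y_N+\langle\zeta,x_j-x_N\rangle\le-H\le y_j'$.

It remains to check that $a_j'(x_N)\le4H$. Every $a_j'$ is at most $H$ on $F$. If $x_j$ is not an anchor, then (F2) gives $(1-\kappa)a'_j(x_N)+\kappa y'_j\le H$ with $0<\kappa\le1/2$, so $a_j'(x_N)\le2H+M$. If $x_j$ is an anchor, then (F3) and Lemma 1(ii) give $\|\xi'_j\|\lesssim H/h$, and (F1) gives $a'_j(x_N)\le H+O(\theta H)$. This proves the claim.

Now $\sqrt\gamma\|\zeta\|\lesssim H\sqrt\gamma/(Kt)\le H/K$. For large $K$, Lemma 1(i) shows that in the full fit $y_N\ge3H$, while $y_j\le2H$ at the anchors.

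Thus $a_N\le2H$ on $F$, and (F1) gives $\|\xi_N\|\ge H/(2Kt)$. Next, let $f$ be an extension and let $\tilde x\in Q$. By (F2), $x_N=(1-\beta)x_F+\beta\tilde x$ with $x_F\in F$ and $0<\beta\le4\theta$. Since $f(x_F)\le2H$, convexity gives

$$f(\tilde x)\ge\frac H\beta\ge\frac{Hh}{4Kt}.$$

The right side tends to infinity, and $f_0$ is bounded. There are $\gtrsim p_HKNt$ unblocked spikes, and their sets $Q$ are disjoint. Both assertions follow. ∎

**Remark 1.** The set in (ii) has volume $\gtrsim p_HKt$, where $K$ can be taken arbitrarily large. So the lower bound of order $h^2/t$ also holds for the average squared error on $N$ fresh locations.

### 2.4 Matching Upper Bounds

Let $\nu_\ell=\xi_\ell/\|\xi_\ell\|$, chosen arbitrarily if $\xi_\ell=0$. Let $e(\nu)=\min_jw_\nu(x_j)$ be the height of the empty cap in direction $\nu$, and put $e_\ell=e(\nu_\ell)$. On $\mathcal E$ we have $e(\nu)\le\bar h$. By definition,

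$$\max_\Omega a_\ell=b_\ell+\|\xi_\ell\|e_\ell,\qquad b_\ell-y_\ell=\|\xi_\ell\|\big(w_{\nu_\ell}(x_\ell)-e_\ell\big).\tag{9}$$

**Definition 2.** For $S\subset\Omega$, let $\mu(S)$ be the infimum of $N\sum_k\rho_k^{(n+1)/2}$ over all covers of $S$ by patches $B(z_k,\rho_k)$ with $\rho_k\ge\bar h$.

The function $\mu$ is subadditive, and $N\operatorname{vol}S\lesssim\mu(S)$. On $\mathcal E$, the set $S$ contains $O(\mu(S))$ locations. By (4), for every convex body $P$,

$$N\operatorname{vol}\{x\in S:\operatorname{dist}(x,\partial P)\le\tau\}\lesssim(\tau/h)\,\mu(S).\tag{10}$$

**Lemma 5.** *For $u\ge2M$, let $S_u$ be the union of the sets $\{x\in\Omega:a_\ell(x)\ge-M\}$ over all $\ell$ with $b_\ell\ge2u$. On $\mathcal E$,*

$$\mu(S_u)\le\Lambda\,\#\{j:y_j\ge u\}\le\Lambda\|g\|_\Omega^2/u^2 .$$

*Proof.* For each such $\ell$, the cap $\{a_\ell\ge u\}$ contains a location, and all its locations have $y_j\ge u$. Tripling its height covers $\{a_\ell\ge-M\}$.

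Select disjoint caps from this family greedily, in order of decreasing height $\rho_k\le\operatorname{diam}\Omega$, and let $z_k$ be their boundary points $z(\nu)$. Every cap in the family meets a selected cap of at least the same height. By (3), the patches $B(z_k,C\max\{\rho_k,\bar h\})$ cover $S_u$. Each selected cap contains at least one location, and by (a) at least $cN\rho_k^{(n+1)/2}$ if $\rho_k\ge\bar h$. Summing over the selected caps gives the first inequality. The second follows from $|f_0|\le u/2$. ∎

The next lemma is the main step. It shows that steep pieces are no more frequent than locations that lie close to the boundary of the hull of the others.

**Lemma 6.** *Fix $q\ge0$ and put $W_\ell=(1+|\varepsilon_\ell|+e_\ell/h)^q$. If $1/h\le s\le N^2$ and $\gamma s^2\le1$, then*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\|\xi_\ell\|\ge s}W_\ell\Big]\lesssim\frac Ns\Big(1+\Lambda(sh)^{-1/9}\Big).$$

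*Proof.* Put $\lambda=sh\ge1$, $u=2M\lambda^{5/9}$ and $\tau=3u/s=6Mh\lambda^{-4/9}$. On $\mathcal E$ we have $W_\ell\le\Lambda$. Since $\gamma\le h^2$, Lemma 4 gives $\mathbb E\|g\|^2_\Omega\lesssim Nh$, and the same holds for $g'$.

If $b_\ell\ge2u$, then $x_\ell\in S_u$. By Lemma 5, these indices contribute at most $\Lambda Nh\lambda^{-10/9}=\Lambda(N/s)\lambda^{-1/9}$.

For the remaining indices we use symmetry, taking $\ell=N$ and multiplying by $N$. We may assume that $\mathcal E'$ holds, since its complement contributes negligibly. Write $x=x_N$ and $d=d_N$. From $b_N<2u$, Lemma 1(ii) and (9), we get

$$d\le\tau,\qquad w_{\nu_N}(x)\le e_N+\tau\le e'(\nu_N)+\tau.\tag{11}$$

Let $\zeta$ be the slope of a piece of $\hat f'_\gamma$ that is active at $x$.

*Case 1: $\|\zeta\|\ge s/4$.* Then $x$ lies in the union $T$ of the sets $\{a_j'\ge-M\}$ with $\|\xi_j'\|\ge s/4$. This union depends only on the first $N-1$ observations.

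Put $u_1=2M\lambda^{1/3}$. The sets with $b'_j\ge2u_1$ lie in $S'_{u_1}$. For any other index in the union, Lemma 1(ii) gives $d'_j\le12u_1/s$. Moreover, by (9), the corresponding set is a cap of height at most $e_j'+12u_1/s\lesssim\bar h$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal E'}\mu(T)]\le\Lambda\big(Nh/u_1^2+Nu_1/s\big)\le\Lambda Nh\lambda^{-2/3}.$$

The location $x$ is independent of $T$ and $P_N$. By (10) and (11), this case contributes at most $\Lambda(\tau/h)Nh\lambda^{-2/3}\le\Lambda Nh\lambda^{-10/9}$.

*Case 2: $\|\zeta\|<s/4$.* Using only the first $N-1$ observations, define

$$\mathcal V(x)=\{\nu:w_\nu(x)\le e'(\nu)+\tau\},\qquad \rho(x)=h+\sup_{\nu\in\mathcal V(x)}e'(\nu).$$

Let $G(x)$ be the maximum of $(y'_k-M)_+$ over those $k<N$ for which $w_\nu(x_k)=e'(\nu)$ for some $\nu\in\mathcal V(x)$. By (11), $\nu_N\in\mathcal V(x)$, and so $e_N\le\rho(x)$.

Let $x_*$ be a nearest point to $x$ on $\partial P_N$. An outer normal at $x_*$ belongs to $\mathcal V(x)$, and $x_*$ is a convex combination of locations on the corresponding supporting hyperplane. Hence

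$$-M\le\hat f'_\gamma(x)\le\hat f'_\gamma(x_*)+\|\zeta\|d\le M+G(x)+\|\zeta\|d.$$

Appending $(\hat f'_\gamma(x),\zeta)$ to $(\boldsymbol y',\boldsymbol\xi')$ is feasible. By Lemma 1(i), each entry of $\boldsymbol y$ differs from the corresponding entry of $(\boldsymbol y',\hat f'_\gamma(x))$ by at most

$$\Delta=|\varepsilon_N|+2M+G(x)+\|\zeta\|(d+\sqrt\gamma).$$

We have $b_N\le y_k$, where $x_k$ is an extreme location in direction $\nu_N$. Either $k=N$, or $k$ occurs in the definition of $G(x)$. In both cases

$$sd\le b_N+M\le2M+G(x)+\|\zeta\|d+\Delta .$$

Since $\|\zeta\|<s/4$ and $s\sqrt\gamma\le1$, it follows that

$$\operatorname{dist}(x,\partial P_N)\lesssim\big(1+|\varepsilon_N|+G(x)\big)/s.\tag{12}$$

It remains to integrate the weight over this region. Let $\rho=2^jh$, $j\ge0$, and suppose $\rho\le\rho(x)<2\rho$. By (3), some patch $B(z,C\rho)$ with $z\in Z_\rho$ contains $x$ and all the caps $C(\nu,e'(\nu))$, $\nu\in\mathcal V(x)$. If $j\ge1$, one of these caps has height at least $\rho/4$.

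Call $z\in Z_\rho$ *flagged* if $j=0$, or if its patch contains a cap of height $\rho/4$ with none of the first $N-1$ locations in its interior. Such a cap contains one of $O(1)$ fixed patches of volume $\gtrsim\rho^{(n+1)/2}$. So $z$ is flagged with probability $O(\exp(-c2^j))$.

Let $G_z$ be the maximum of $(y'_k-M)_+$ over the locations in the patch, or zero if there are none. Bounded overlap gives $\sum_zG_z^2\lesssim\|g'\|_\Omega^2$. Since $|Z_\rho|\lesssim Nh$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{z\text{ flagged}}(1+G_z)\lesssim Nh\exp(-c2^j).$$

Apply (4) to (12), and integrate over the independent variables $x_N$ and $\varepsilon_N$. Case 2 contributes at most a constant times

$$\frac Ns\sum_{j\ge0}2^{jq}(2^jh)^{(n-1)/2}\,Nh\,\exp(-c2^j)\lesssim\frac Ns.\qquad∎$$

**Theorem 2.** *Under Assumption 1 there is $A>0$ such that, for every sequence $\gamma\in[0,1]$,*

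$$\|\boldsymbol\xi\|^2=O_P\Big(\frac Nt+\frac Nh\log^AN\Big),\qquad \int_\Omega(\hat f_\gamma-f_0)^2=O_P\Big(\frac{h^2}t+(h+\gamma)\log^AN\Big).$$

*If $\gamma=0$, then for each fixed $p>1$ we also have $\int_\Omega|\hat f_0-f_0|^p=O_P((Nh)^p/N)+o_P(1)$.*

*Proof.* *Step 1: subgradients.* Fix $p>1$. Take $q=p+(n+1)/2$, and put $\Sigma_p=\sum_\ell W_\ell\|\xi_\ell\|^p$. We show that

$$\Sigma_2=O_P(N/t+\Lambda N/h),\qquad\text{and}\qquad\Sigma_p=O_P(N^p)\ \text{ if }\gamma=0.\tag{13}$$

For $\gamma>h^2$ this follows from Lemma 4 and $W_\ell\le\Lambda$. So assume $\gamma\le h^2$.

Consider first the indices with $\|\xi_\ell\|<1/h$. On $\mathcal E$, either $x_\ell\in S_{2M}$, or Lemma 1(ii) gives $\|\xi_\ell\|\le\min\{1/h,5M/d_\ell\}$. By Lemmas 4 and 5, and by $\mathbb P(d_\ell\le\tau)\lesssim\tau$, their expected contribution on $\mathcal E$ is at most $\Lambda Nh^{1-p}$.

Now sum Lemma 6 over dyadic levels. Its factor in parentheses is at most $2$ once $sh$ exceeds a power of $\log N$. Hence, for every $s$ allowed in that lemma,

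$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\|\xi_\ell\|\le s}W_\ell\|\xi_\ell\|^p\Big]\lesssim Ns^{p-1}+\Lambda Nh^{1-p}.$$

Fix $K\ge1$ and take $s=\min\{\gamma^{-1/2},KN\}\le2K/t$. If $s=KN$, then by Lemma 6 a slope larger than $s$ occurs with probability $O(1/K)+o(1)$. If $s=\gamma^{-1/2}$, then on $\mathcal E$ Lemma 1(iii) gives

$$\sum_{\|\xi_\ell\|>s}W_\ell\|\xi_\ell\|^2\lesssim s^2\sum_{\|\xi_\ell\|>s}\big(W_\ell^2+(\bar y_\ell+M)^4\big).$$

By Lemma 6 with a larger exponent, the right side has expectation $O(Ns+\Lambda N/h)$ on $\mathcal E$. Since $K$ is arbitrary, Markov's inequality proves (13).

*Step 2: large values.* Work on $\mathcal E$. Let $u\ge2M$, and suppose $\hat f_\gamma(x)=a_\ell(x)>4u$. If $b_\ell\ge2u$, then $x\in S_u$. Otherwise $a_\ell(x)>b_\ell$, so $x\in C(\nu_\ell,e_\ell)$, and (9) gives $\|\xi_\ell\|e_\ell>2u$. By Lemma 5,

$$\operatorname{vol}\{\hat f_\gamma>4u\}\lesssim\frac\Lambda N\#\{j:y_j\ge u\}+\sum_{\|\xi_\ell\|e_\ell>2u}e_\ell^{(n+1)/2}.$$

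Integrating against $u^{p-1}du$ and using $h^{(n+1)/2}=1/N$, we obtain

$$\int_\Omega(\hat f_\gamma-8M)_+^p\lesssim\frac\Lambda N\|g\|_\Omega^{\max\{p,2\}}+\frac{h^p}N\Sigma_p.\tag{14}$$

*Step 3: bounded values.* Put $\tilde g=\min\{\hat f_\gamma,8M\}-f_0$. By (6), $|\tilde g|\le\min\{9M,|g|\}$. The set $\{\delta\le\bar h\}$ has volume $O(\bar h)$, and the rest of $\Omega$ is covered by boxes of level at least $\bar h$.

Cut such a box into $k^n$ parts as in (b). By Lemma 3, applied to $\hat f_\gamma$ and to $f_0$, the oscillation of $g$ on each part is $O\big((1+\|g\|_{R^+}/\sqrt m)/k\big)$. Comparing $g(x)$ with its values at the locations in the same part gives

$$N\int_Rg^2\lesssim\|g\|_{R^+}^2+m/k^2\le\|g\|_{R^+}^2+\Lambda m^{1-2/n}.$$

Summing over boxes and using (5),

$$\int_\Omega\tilde g^2\lesssim\|g\|_\Omega^2/N+\Lambda h.\tag{15}$$

Finally, $|g|\le|\tilde g|+(\hat f_\gamma-8M)_+$. The bounds for $p=2$ follow from (13)–(15) and Lemma 4. For $\gamma=0$ and general $p>1$, the right side of (14) is $O_P((Nh)^p/N)$. The bounded function $\tilde g$ tends to zero in $L^2$, and hence in $L^p$. ∎

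**Remark 2.** On the convex hull of the locations we have $a_\ell\le b_\ell$, so the second term of (14) does not arise there. The integrated squared error over the hull is therefore $O_P(\Lambda(h+\gamma))$. The failure of LS occurs in the part of $\Omega$ outside the hull.

### 2.5 Consequences for Continuation

**Corollary 1.** *Suppose Assumption 1 holds, and let $A$ be as in Theorem 2.*

(i) *If $0\le\gamma\le h^2/\log^{2A}N$, then $\|\boldsymbol\xi\|^2\asymp_PN/t$ and $\int_\Omega(\hat f_\gamma-f_0)^2\asymp_Ph^2/t$. In particular,*

$$\|\boldsymbol\xi^*\|\asymp_PN,\qquad\int_\Omega(\hat f_0-f_0)^2\asymp_PN^{(n-3)/(n+1)}.$$

(ii) *The LS estimator $\hat f_0$ is consistent in $L^p(\Omega)$ for $1\le p<(n+1)/(n-1)$. For $p\ge(n+1)/(n-1)$, no choice of convex LS fit is consistent in $L^p(\Omega)$.*

(iii) *Let $n\ge3$ and $\gamma\log^AN\to0$. Then $\hat f_\gamma$ is consistent in $L^2(\Omega)$ if and only if $\gamma N^{8/(n+1)}\to\infty$.*

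(iv) *If $\gamma N^2\to\infty$, then $\|\boldsymbol\xi-\boldsymbol\xi^*\|/\|\boldsymbol\xi^*\|\to1$ in probability.*

*Proof.* Theorem 1 bounds $\int|f-f_0|^p$ from below by a multiple of $t(h/t)^p$. Together with Theorem 2 this gives (i) and (ii), where the case $p=1$ follows from Hölder's inequality.

In (iii), the condition says that $h^2/\sqrt\gamma\to0$, which suffices by Theorem 2. If it fails, then $\gamma\lesssim h^4$ along a subsequence. Since $1/N\le h^2$ for $n\ge3$, we have $t\lesssim h^2$ along that subsequence, and Theorem 1 rules out consistency.

In (iv), Theorem 2 gives $\|\boldsymbol\xi\|=o_P(N)$, whereas $\|\boldsymbol\xi^*\|\asymp_PN$. ∎

For $n\ge3$, parts (iii) and (iv) show that two natural goals are incompatible. Every $\gamma$ in the range of (iii) that predicts consistently misses the target $\boldsymbol\xi^*$ of [1] with relative error tending to one. The error bounds of [1] remain valid as optimization results, but their constant $\|\boldsymbol\xi^*\|$ has order $N$. If the fit is to be used for prediction, continuation has to stop while $\gamma\gg N^{-8/(n+1)}$.

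## 3 Competitive Estimators

Two other ways of controlling the fit have been studied. One imposes a bound on the values. On a ball with $n\ge4$, this gives the rate $N^{-2/(n+1)}$, which is minimax for bounded convex functions [10,13]. By (15), clipping the LS estimator at a large constant gives that rate up to logarithms under Assumption 1, although the clipped function need not be convex.

The other imposes a known Lipschitz bound. Its worst-case risk has order $N^{-4/(n+4)}$ for $n\le3$, $(\log N/N)^{1/2}$ for $n=4$, and $N^{-2/n}$ for $n\ge5$, while the minimax rate is $N^{-4/(n+4)}$ [14,22]. A larger $\gamma$ lets (2) match this estimator up to logarithms, without knowledge of $L$. The proof is a standard chaining argument, once the slopes are split into dyadic classes.

**Theorem 3.** *Suppose Assumption 1 holds. Take $\gamma=N^{-4/(n+4)}$ if $n\le4$, and $\gamma=N^{-2/n}$ if $n\ge5$. Then $\int_\Omega(\hat f_\gamma-f_0)^2=O_P(\Lambda\gamma)$.*

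*Proof.* Let $(\boldsymbol y^0,\boldsymbol\xi^0)$ be the values and subgradients of $f_0$ at the locations. On the convex set of feasible pairs with all $y_\ell\ge-M$, define

$$r^2=\big(\|\boldsymbol y-\boldsymbol y^0\|^2+\gamma\|\boldsymbol\xi-\boldsymbol\xi^0\|^2\big)/(\gamma N),\qquad S=\sup_{r\le1}\langle\boldsymbol\varepsilon,\boldsymbol y-\boldsymbol y^0\rangle.$$

A pair with $r\le1$ has $\|\boldsymbol y\|+\|\boldsymbol\xi\|\lesssim\sqrt N$. Let $F_j$ be the maximum of $-M$ and those of its pieces with slope at most $2^j$. For some fixed $J\lesssim\log N$ we have $F_J(x_\ell)=y_\ell$ for all $\ell$. Each $F_j$ is convex, $2^j$-Lipschitz and bounded by $C2^j$ on a cube containing $\Omega$. The increment $F_j-F_{j-1}$ is nonnegative, and it vanishes at all but $O(4^{-j}N)$ locations.

Choose $\tilde F_j$ within uniform distance $\eta2^j$ of $F_j$, from a net of log-cardinality $O(\eta^{-n/2})$. The function $(\tilde F_j-\tilde F_{j-1}-\eta2^{j+1})_+$ vanishes wherever the increment does, and is within $O(\eta2^j)$ of it elsewhere. So it approximates the increment to within $O(\eta\sqrt N)$ in $\|\cdot\|_\Omega$.

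Adding these approximations to $\tilde F_0$ shows that the vectors $\boldsymbol y$ with $r\le1$ have metric entropy at most $\Lambda(\sqrt N/u)^{n/2}$. Apply (7) with radius $\sqrt{\gamma N}$, taking $u_0=0$ for $n\le3$ and $u_0=N^{1/2-2/n}$ otherwise. This gives $\mathbb ES\le\Lambda\gamma N$.

For the solution of (2), on $\mathcal E$, inequality (8) and convexity give $\gamma Nr^2\lesssim S\max\{1,r\}+\gamma N$. Consequently

$$\|g\|_\Omega^2=O_P(\Lambda\gamma N),\qquad\|\boldsymbol\xi\|^2=O_P(\Lambda N).$$

It remains to pass to the integral. With probability tending to one, every convex $D\subset\Omega$ satisfies

$$N\operatorname{vol}D\lesssim\#\{\ell:x_\ell\in\operatorname{int}D\}+\log N.\tag{16}$$

For ellipsoids this is the relative Vapnik–Chervonenkis inequality [5, Thm. 5.1]. John's theorem extends it to convex sets.

The set where a given affine piece $a$ equals $\hat f_\gamma$ is convex, and every location in its interior has $a_\ell=a$. So (16) gives $\int_\Omega\|\nabla\hat f_\gamma\|^2\lesssim\|\boldsymbol\xi\|^2(\log N)/N$.

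Put $\varrho=(\log^2N/N)^{1/n}$. By (16), each $x\in\Omega$ has $\gtrsim N\varrho^n$ locations within distance $\varrho$. For almost every $x$ and each of these locations, convexity gives

$$|g(x)|\le|g(x_\ell)|+\varrho\big(L+\|\xi_\ell\|+\|\nabla\hat f_\gamma(x)\|\big).$$

Square, average over these locations, and integrate over $x$. The result is

$$\int_\Omega g^2\lesssim\|g\|_\Omega^2/N+\Lambda N^{-2/n}\big(1+\|\boldsymbol\xi\|^2/N\big).$$

Since $N^{-2/n}\le\gamma$, the theorem follows. ∎

## 4 Conclusion

Under Assumption 1, we found the exact order of the least-norm subgradients and of the prediction error, for the LS estimator and for its regularization with small $\gamma$. From dimension three on, no convex LS fit is consistent in $L^2$. For polynomially small $\gamma$, the Tikhonov term restores consistency exactly when $\gamma\gg N^{-8/(n+1)}$. The proofs use the curvature of the boundary, and do not cover polytopes or Gaussian locations. For $\gamma$ of order $N^{-4/(n+1)}$ or larger, we have proved upper bounds only.
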